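# DRIFT NEEDS NO RECURSION: A SHORTER PROOF OF FEDTIE'S CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence proofs for heterogeneous federated learning usually solve a recursive inequality for client drift and insert the result into a descent inequality. The main convergence theorem of FedTIE, a differentially private federated LoRA method, was proved in this way. We show that the recursion can be omitted. We count each client's gradient offset at the start of a round as noise, and expand the descent inner product before averaging over clients. This produces a negative term that directly cancels the part of the drift not due to noise. The proof consists of one variance calculation and the sum of two inequalities. It establishes the full theorem under the original assumptions, reduces every constant, and extends the learning-rate range from $1/(16L\tau)$ to $1/(3L\tau)$.

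## 1 INTRODUCTION

Federated averaging saves communication by letting clients take several gradient steps between aggregations (McMahan et al., 2017). FedTIE (Anonymous, 2027) runs this scheme with clipping and Gaussian noise in a fixed subspace of LoRA factors. Its principal convergence result, Theorem 3, bounds the average squared gradient under clipping bias, heterogeneous clients, local steps, and random aggregation weights. That theorem is our subject. We do not use or revisit the paper's isometry and privacy theorems, which follow from a direct calculation and standard composition.

The difficulty is that drift feeds back on itself. A client's displacement is a sum of gradients, whose sizes depend on earlier displacements. The original proof derives a recursion for these displacements and solves it by taking a maximum and absorbing a term. The solution contains the global gradient norm, which requires a second absorption in the descent inequality.

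We leave the size of the local directions unestimated. After a suitable recentering, their mean square appears with a negative sign in the descent inequality and with a small positive coefficient in the drift error. Adding the two inequalities removes it. This note makes two contributions:

- It gives a self-contained proof of FedTIE's Theorem 3 with no drift recursion, no virtual iterates, and a single use of the learning-rate restriction.
- The same argument improves every coefficient of the bound and allows learning rates more than five times as large.

## 2 RELATED WORK

**Drift Bounds in Heterogeneous Federated Learning.** Karimireddy et al. (2020) and Wang et al. (2020) analyze federated averaging through a separate drift estimate. Following the latter, Jhunjhunwala et al. (2022) separate stochastic, participation, and drift errors for unbiased gradients and uniform client sampling. Fraboni et al. (2022) treat more general random weights. Separate drift lemmas also appear in recent work, including Morishita (2026, Lemma D.10) and, under weaker variance and heterogeneity conditions, Wang et al. (2026, Lemma 6). FedTIE's Lemma 5 plays this role in the presence of clipping bias. Our proof never needs to bound the drift in terms of the problem constants and the global gradient.

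**Negative Descent Terms and Gradient Corrections.** The closest argument is that of Zhou & Cong (2018), who retain negative squared local gradients to offset drift. The cancellation idea is taken from their work, which treats identical objectives, unbiased gradients, and full participation. Expanding the descent inner product into squares is also standard for biased SGD (Ajalloeian & Stich, 2020). Apart from clipping bias, our recentered direction is the corrected gradient of SVRG (Johnson & Zhang, 2013), a version of which SCAFFOLD computes during training (Karimireddy et al., 2020). What we add is to use this correction only in the analysis, so that the cancellation survives heterogeneity, bias, and client sampling.

## 3 METHOD

### 3.1 PRELIMINARIES AND MOTIVATION

**Objective and Update.** Condition on FedTIE's warm-up and setup, which fix a reference $\theta_{\rm ref}$ and an embedding $P\in\mathbb R^{D\times d}$. Client $k$ has dataset $\mathcal D_k$, record sampling rate $q_k$, and fixed denominator $b_k$. For target weights $\omega_k\ge0$ summing to one, the objectives are

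$$
f_k(x)=\frac{q_k}{b_k}\sum_{z\in\mathcal D_k}\ell(\theta_{\rm ref}+Px;z),\qquad F=\sum_k\omega_kf_k .
$$

Training starts at $x_0=0$. In round $t$, the server first selects participants and weights $p_{k,t}\ge0$ that sum to one and vanish for nonparticipants. The round then performs

$$
x_{k,t,0}=x_t,\qquad x_{k,t,s+1}=x_{k,t,s}-\eta\widehat g_{k,t,s}\quad(0\le s<\tau),\qquad x_{t+1}=\sum_kp_{k,t}x_{k,t,\tau}. \tag{1}
$$

The oracle $\widehat g_{k,t,s}$ sums the per-example gradients of a Poisson batch, each clipped to norm at most $C$, divides by $b_k$, and adds $\mathcal N(0,v_k^2I_d)$ noise. Write its mean at a point $y$ as $\nabla f_k(y)+e_k(y)$, and call its deviation from that mean $u$. Thus

$$
\widehat g_{k,t,s}=\nabla f_k(x_{k,t,s})+e_k(x_{k,t,s})+u_{k,t,s}. \tag{2}
$$

Throughout, $\gamma=\eta\tau$ and $m=\tau-1$.

**Why expand before averaging?** For a gradient $g$ and a direction $w$,

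$$
-2\langle g,w\rangle=-\|g\|^2+\|w-g\|^2-\|w\|^2. \tag{3}
$$

If $w$ is the averaged direction, the last term can vanish even when individual clients move far. Applying Eq. 3 to each client and step retains the mean of the squared directions, which does control their movement.

**Why recenter?** For raw client gradients, the positive term in Eq. 3 contains heterogeneity with no learning-rate factor. For example, take $f_\pm(x)=x^2/2\pm ax$ with equal weights. At $x=0$ we have $g=0$ and $|f_\pm'(0)-g|^2=a^2$ before either client has moved. The offsets $\pm a$ average to zero, however, so they can be counted as noise.

### 3.2 RECENTERED LOCAL DIRECTIONS

Fix a round and suppress $t$ in client quantities. Put $x=x_t$, $g=\nabla F(x)$, and $c_k=\nabla f_k(x)-g$. Split the oracle as $\widehat g_{k,s}=w_{k,s}+n_{k,s}$, where

$$
w_{k,s}=g+\nabla f_k(x_{k,s})-\nabla f_k(x)+e_k(x_{k,s}),\qquad n_{k,s}=c_k+u_{k,s}. \tag{4}
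$$

For any scalar or vector array $y$, let $\overline y=\tau^{-1}\sum_{s<\tau}\sum_kp_ky_{k,s}$. This is a convex combination over participants and steps. Eq. 1 becomes

$$
x_{t+1}=x-\gamma(\overline w+\overline n),\qquad x_{k,s}=x-\eta\sum_{j<s}(w_{k,j}+n_{k,j}). \tag{5}
$$

Appendix A applies smoothness once to each identity in Eq. 5 and adds the results.

## 4 MAIN RESULTS

**Strength of the bound.** FedTIE's Theorem 3 and our Theorem 1 both bound $T^{-1}\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2$ by a combination of the nonnegative terms in Table 1. They have the same assumptions, listed with the notation in Appendix A.1. Our coefficients are smaller and our learning-rate range is larger, so the original theorem follows in full.

Table 1: Coefficients and learning-rate limits of the two bounds. The better value is in **bold**.

| Term | FedTIE, Theorem 3 | Theorem 1 |
|---|---|---|
| Initial gap, $\Delta/(\eta\tau T)$ | 4 | **2** |
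| Clipping bias, $B^2$ | 10 | **3** |
| Drift from heterogeneity, $L^2\eta^2m^2\zeta^2$ | 120 | **3** |
| Drift from bias, $L^2\eta^2m^2B^2$ | 120 | **0** |
| Drift from noise, $L^2\eta^2mV_{\rm loc}$ | 40 | **3** |
| Client sampling, $L\eta\tau\chi^2$ | 4 | **2** |
| Aggregated noise, $L\eta V_{\rm agg}$ | 4 | **2** |
| Largest allowed $L\eta\tau$ | 1/16 | **1/3** |

**Proof complexity.** Both proofs use smoothness, orthogonality of fresh noise, and telescoping. The original also derives and solves a drift recursion (its Eqs. 56–57), splits the server direction into four parts (Eq. 58), and absorbs the resulting gradient terms after a weighted Young inequality (Eqs. 63–65). We replace these steps by the two-part split in Eq. 4, the identity in Eq. 3, and one sign check.

## 5 CONCLUSION

FedTIE's stationarity theorem can be proved without solving for client drift. Once the initial client offsets are counted as noise, the cancellation known for identical clients also handles heterogeneous clients with biased oracles and random weights. As in the original theorem, the guarantee concerns stationarity within the selected subspace, up to clipping bias.

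## A CONVERGENCE ANALYSIS

### A.1 ASSUMPTIONS AND CONSTANTS

Let $\mathbb E_t$ denote expectation given the history before the participants of round $t$ are selected. The following are the four conditions of FedTIE's Appendix C.3, with the subscript $P$ dropped from the constants.

1. **Smoothness.** Every $\nabla f_k$ is $L$-Lipschitz on $\mathbb R^d$, with $L>0$, and $F_*=\inf F$ is finite. Set $\Delta=F(0)-F_*$.

2. **Bias and heterogeneity.** For all $y$, we have $\|e_k(y)\|\le B_k$ and $\sum_k\omega_k\|\nabla f_k(y)-\nabla F(y)\|^2\le\zeta^2$. Set $B^2=\sum_k\omega_kB_k^2$.

3. **Participation.** The weights satisfy $\mathbb E_tp_{k,t}=\omega_k$ and $\mathbb E_t\|\sum_k(p_{k,t}-\omega_k)\nabla f_k(x_t)\|^2\le\chi^2$.

4. **Fresh noise.** Given the history before local step $s$, including the round's participants and weights, the errors $u_{k,t,s}$ are centered, independent across clients, and have second moments at most $V_k$. Set $V_{\rm loc}=\sum_k\omega_kV_k$, and let $V_{\rm agg}$ satisfy $\mathbb E_t\sum_kp_{k,t}^2V_k\le V_{\rm agg}$.

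The oracle mean grows at most linearly and its variance is bounded, so each update preserves square integrability. Since $F$ grows at most quadratically, all expectations below are finite. The only optimization fact we use is the standard consequence of smoothness

$$
F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac L2\|h\|^2. \tag{6}
$$

### A.2 FINITE-HORIZON STATIONARITY

**Theorem 1 (Stationarity without a drift recursion).** *Assume conditions 1–4. For $T,\tau\ge1$ and $0<\eta\le1/(3L\tau)$, the iterates of Eqs. 1–2 satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}{\eta\tau T}+\mathcal E, \tag{7}
$$

*where*

$$
\mathcal E=3B^2+3L^2\eta^2(m^2\zeta^2+mV_{\rm loc})+2L\eta\tau\chi^2+2L\eta V_{\rm agg}.
$$

*The bound also holds for $\min_{t<T}\mathbb E\|\nabla F(x_t)\|^2$, and for $\mathbb E\|\nabla F(x_{\widehat t})\|^2$ when $\widehat t$ is uniform on $\{0,\dots,T-1\}$ and independent of training.*

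Apart from the bias term, $\mathcal E$ consists of two second moments of the noise $n$ in Eq. 4: one accumulated along a client's path and one averaged at the server. We compute these first, in the notation of Section 3.2.

**Lemma 1 (Noise moments).** *We have $\mathbb E_t\overline n=0$ and, for $0\le s\le m$,*

$$
\mathbb E_t\|\overline n\|^2\le\sigma^2:=\chi^2+\frac{V_{\rm agg}}\tau,\qquad
\mathbb E_t\sum_kp_k\Big\|\sum_{j<s}n_{k,j}\Big\|^2\le m^2\zeta^2+mV_{\rm loc}.
$$

*Proof.* Condition also on the participants and weights, so that $p_k$ and $c_k$ are constants. The $u_{k,s}$ are centered and pairwise orthogonal in expectation. For equal steps this follows from conditional independence, and for unequal steps from conditioning on the history before the later one. Hence:

- $\overline n=\sum_kp_kc_k+\overline u$ has mean $\sum_kp_kc_k$ and second moment at most $\|\sum_kp_kc_k\|^2+\tau^{-1}\sum_kp_k^2V_k$.
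- $\sum_{j<s}n_{k,j}=sc_k+\sum_{j<s}u_{k,j}$ has second moment at most $m^2\|c_k\|^2+mV_k$.

Now average over the selection, using conditions 2–4 and $\sum_kp_kc_k=\sum_k(p_k-\omega_k)\nabla f_k(x)$. □

*Proof of Theorem 1.* Let $W=\mathbb E_t\overline{\|w\|^2}$.

**Step 1: descent.** Jensen's inequality and Lemma 1 give $\mathbb E_t\|\overline w+\overline n\|^2\le2W+2\sigma^2$. Apply Eq. 6 to the server step in Eq. 5, use $\mathbb E_t\overline n=0$, and expand each $\langle g,w_{k,s}\rangle$ by Eq. 3:

$$
\begin{aligned}
\frac2\gamma\big(\mathbb E_tF(x_{t+1})-F(x)\big)
&\le-2\,\mathbb E_t\overline{\langle g,w\rangle}+2L\gamma(W+\sigma^2)\\
&=-\|g\|^2+\mathbb E_t\overline{\|w-g\|^2}-(1-2L\gamma)W+2L\gamma\sigma^2.
\end{aligned} \tag{8}
$$

**Step 2: direction error.** By Eq. 4, conditions 1–2, and the local identity in Eq. 5,

$$
\|w_{k,s}-g\|\le B_k+L\|x_{k,s}-x\|\le B_k+L\eta\Big\|\sum_{j<s}n_{k,j}\Big\|+L\eta\sum_{j<\tau}\|w_{k,j}\|.
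$$

Square this, using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $(\sum_{j<\tau}\|w_{k,j}\|)^2\le\tau\sum_{j<\tau}\|w_{k,j}\|^2$. Averaging, with $\mathbb E_tp_k=\omega_k$ and Lemma 1, gives

$$
\mathbb E_t\overline{\|w-g\|^2}\le3B^2+3L^2\eta^2(m^2\zeta^2+mV_{\rm loc})+3L^2\gamma^2W. \tag{9}
$$

**Step 3: cancellation.** Add Eqs. 8 and 9. The coefficient of $W$ is $3L^2\gamma^2+2L\gamma-1=(3L\gamma-1)(L\gamma+1)\le0$. Therefore

$$
\|\nabla F(x_t)\|^2\le\frac2\gamma\big(F(x_t)-\mathbb E_tF(x_{t+1})\big)+\mathcal E.
$$

Take expectations, average over $t<T$, and use $F(x_T)\ge F_*$ to obtain Eq. 7. Its left side equals $\mathbb E\|\nabla F(x_{\widehat t})\|^2$ and is at least $\min_{t<T}\mathbb E\|\nabla F(x_t)\|^2$, which proves the remaining claims. □
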